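\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[totalwidth=470pt,totalheight=670pt]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\mathsf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

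\title{Diffusion versions of $q$-Bass martingales on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A $q$-Bass martingale is the one-step martingale obtained from Bass's construction when the Gaussian noise is replaced by a reference measure $q$. For Gaussian $q$ it extends to a continuous strong Markov martingale. Our first main result determines, in dimension one, all atomless $q$ with finite second moment for which every $q$-Bass martingale has such an extension. Up to a shift, $q$ must be the law of $\sigma G+\sum a_k(E_k-1)-\sum b_k(E_k'-1)$ with independent Gaussian and exponential variables. For such a law the extensions exist if and only if $\sum a_k+\sum b_k=\infty$, or each of the two series is either empty or infinite. Thus the logistic and Gumbel laws qualify, while the Laplace law and its Gaussian convolutions do not. The diffusions that we construct are in general singular.

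\smallskip

The negative half rests on our second main result. Along any continuous strong Markov martingale that adds an independent $q$-distributed increment to a Gaussian starting point, the conditional Laplace transform of the terminal value, divided by that of $q$, is an entire function with only real zeros.

\bigskip

\noindent\textit{MSC 2020 subject classifications:} Primary 60G44, 60J60; secondary 15B48, 30D15, 91G20.

\medskip

\noindent\textit{Keywords and phrases:} martingale optimal transport, Bass martingale, one-dimensional diffusion, P\'olya frequency function, Laguerre--P\'olya class
\end{abstract}

\section{Introduction}

\subsection{From discrete to continuous time}

Let $q$ be an atomless probability measure on $\R$ with finite second moment. Tschiderer \cite{Tsc24} studied the martingale transport with given marginals whose transition kernel has, on average, maximal covariance with $q$. To describe it he introduced the following objects, which we recall in probabilistic notation.

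\begin{definition}
Let $X\sim\hat\alpha$ and $Z\sim q$ be independent. Let $\hat v$ be a convex function on an open interval that contains $X+Z$ almost surely, and suppose that $\hat v'(X+Z)$ is square-integrable. The one-step martingale
\begin{equation}\label{eq_qbass}
\Big(\E[\hat v'(X+Z)\mid X],\ \hat v'(X+Z)\Big)
\end{equation}
is the \textit{$q$-Bass martingale} given by $(\hat v,\hat\alpha)$.
\end{definition}

If $q$ is the standard Gaussian measure $\gamma$, one takes $Z=B_1$ for a Brownian motion $B$ and conditions on $X+B_t$. This gives the Bass martingale of \cite{Bas83,BVBHK20,BVBST23}. It has continuous paths and the strong Markov property, which is what makes it a local volatility model \cite{CHL21}. How to pass to continuous time for other $q$ was left open in \cite{Tsc24}. We ask for an extension that keeps both properties.

\begin{definition}
A \textit{diffusion martingale} is a continuous real martingale $(M_t)_{0\le t\le1}$, in a filtration $(\F_t)$ satisfying the usual conditions, that is strong Markov: for each $t$ and each bounded Borel function $g$ there is a Borel function $u$ with $\E[g(M_t)\mid\F_\tau]=u(\tau,M_\tau)$ for all stopping times $\tau\le t$. It is a \textit{diffusion version} of \eqref{eq_qbass} if $(M_0,M_1)$ has the same joint law as \eqref{eq_qbass}.
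\end{definition}

One cannot simply replace $B$ by a process with independent increments, because such a process has jumps unless $q$ is Gaussian. Nevertheless, many non-Gaussian reference measures admit diffusion versions.

\subsection{Classification of the reference measures}

A \textit{P\'olya frequency law} is the law of
\begin{equation}\label{eq_pf}
m+\sigma G+\sum_{k\ge1}a_k(E_k-1)-\sum_{k\ge1}b_k(E_k'-1).
\end{equation}
Here $G\sim\gamma$ and the standard exponential variables $E_k,E_k'$ are independent, $m\in\R$, $\sigma\ge0$, and $a_1\ge a_2\ge\dots\ge0$ and $b_1\ge b_2\ge\dots\ge0$ are square-summable. The law determines these parameters. We write $n_+$ and $n_-$ for the numbers of non-zero $a_k$ and $b_k$. Our first main result is the following.

\begin{theorem}\label{thm_main}
Let $q$ be an atomless probability measure on $\R$ with finite second moment. The following are equivalent.
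\begin{enumerate}[label=(\arabic*)]
\item\label{main1} Every $q$-Bass martingale has a diffusion version.
\item\label{main2} Some $q$-Bass martingale with $\hat v$ strictly convex and $\hat\alpha$ equivalent to Lebesgue measure has a diffusion version.
\item\label{main3} The measure $q$ is a P\'olya frequency law, and
\begin{equation}\label{eq_crit}
n_+,n_-\in\{0,\infty\}\qquad\textnormal{or}\qquad\sum_{k\ge1}(a_k+b_k)=\infty.
\end{equation}
\end{enumerate}
\end{theorem}

The logistic law ($a_k=b_k=1/k$) and the Gumbel law ($a_k=1/k$, $b_k=0$) satisfy \eqref{eq_crit}. The exponential and Laplace laws do not. The parameter $\sigma$ is absent from \eqref{eq_crit}, so no amount of Gaussian smoothing repairs a single exponential factor. Exponential factors of the opposite sign repair it exactly when their means are not summable. For instance, $E_1-\sum_k k^{-p}(E_k'-1)$, where $p>1/2$, satisfies \eqref{eq_crit} if and only if $p\le1$.

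\smallskip

That $q$ must be a P\'olya frequency law follows quickly from theorems of Karlin--McGregor and Schoenberg. The substance of Theorem \ref{thm_main} is the criterion \eqref{eq_crit}. Weak approximation cannot detect it: the P\'olya frequency laws that satisfy \eqref{eq_crit} and those that violate it are both weakly dense in the whole class.

\subsection{Real zeros along a diffusion}

Our second main result describes the conditional laws along an arbitrary diffusion version of the basic example $\hat v(y)=y^2/2$, $\hat\alpha=\gamma$. We write $\Phi(\kappa)\coloneqq\int e^{\kappa y}\,q(dy)$.

\begin{theorem}\label{thm_zeros}
Let $q$ be a centered probability measure on $\R$ with finite second moment. Let $M$ be a diffusion martingale such that $M_0\sim\gamma$ and $M_1-M_0\sim q$ are independent. Then $q$ is a P\'olya frequency law, and $\E[e^{\kappa M_1}\mid\F_t]=\Phi(\kappa)\psi_t(\kappa)$ for $\kappa$ near $0$, where
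\begin{equation}\label{eq_psi}
\psi_t(\kappa)=e^{M_t\kappa-V(t)\kappa^2/2}\prod_{k\ge1}\big(1-\alpha_k(t)\kappa\big)e^{\alpha_k(t)\kappa}\prod_{k\ge1}\big(1+\beta_k(t)\kappa\big)e^{-\beta_k(t)\kappa}.
\end{equation}
The parameters have the following properties.
\begin{enumerate}[label=(\arabic*)]
\item\label{z1} $V$ is deterministic, continuous and non-decreasing, with $V(0)=0$ and $V(1)=\sigma^2$.
\item\label{z2} The processes $\alpha_1\ge\alpha_2\ge\dots$ and $\beta_1\ge\beta_2\ge\dots$ are continuous, and
\[
0=\alpha_k(0)\le\alpha_k(t)\le\alpha_k(1)=a_k,\qquad 0=\beta_k(0)\le\beta_k(t)\le\beta_k(1)=b_k.
\]
\item\label{z3} If $f\colon[0,\infty)\to[0,\infty)$ is convex, $f(0)=0$ and $\sum_kf(a_k)<\infty$, then $\sum_kf(\alpha_k(t))$ is a submartingale. The same holds with $b_k,\beta_k$ in place of $a_k,\alpha_k$.
\end{enumerate}
\end{theorem}

So a diffusion version has to bring in the zeros $1/a_k$ of $1/\Phi$ continuously from infinity. We show that this is impossible when there are finitely many of them, but at least one, and $\sum_kb_k<\infty$.

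\smallskip

Section \ref{sec_int} contains general tools, and Section \ref{sec_con} constructs the diffusion versions. Theorem \ref{thm_zeros} is proved in Section \ref{sec_zeros}, and the proof of Theorem \ref{thm_main} is completed in Section \ref{sec_nec}.

\begin{remark}\
\begin{enumerate}[label=(\roman*)]
\item Atomless P\'olya frequency laws are absolutely continuous. Hence, for $q$ as in \ref{main3}, the existence theorem of \cite{AM26b} shows that every irreducible pair of marginals with finite second moments is joined by a diffusion version of a $q$-Bass martingale.
\item Our constructions use atomic speed measures. We do not claim that the versions solve stochastic differential equations with regular coefficients, or that they are unique.
\item The implication from \ref{main2} to \ref{main3} needs an assumption on $\hat\alpha$. If $\hat\alpha$ is a Dirac measure, Bass's original construction gives a diffusion version for every $q$. Dimensions $d\ge2$ are not treated here. \hfill$\diamond$
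\end{enumerate}
\end{remark}

\subsection{Related literature}

The existence of $q$-Bass martingales with given marginals, conjectured in \cite{Tsc24}, has been studied by Acciaio and Marini \cite{AM26a,AM26b} on the line and by Ercan \cite{Erc26} in all dimensions. Two continuous-time extensions are closest to this work. Acciaio and Marini \cite{AM26b} use additive reference processes, including L\'evy processes. Marini \cite{Mar26} uses the transition kernels of a reference diffusion, and the resulting volatility depends in general on the starting point as well as on the current position. Neither construction is designed to give a continuous Markov martingale for a non-Gaussian $q$.

\smallskip

Total positivity of diffusion kernels is due to Karlin and McGregor \cite{KM59}, and the totally positive convolution kernels were found by Schoenberg \cite{Sch51}; see also \cite{Kar68}. Frydman and Singer \cite{FS79} embedded non-singular totally positive stochastic matrices in birth and death chains. The link between Lipschitz kernels and the Markov property, used in Section \ref{sec_int}, comes from Kellerer \cite{Kel72} and Lowther \cite{Low08,Low09}. Lowther also showed that limits of one-dimensional diffusions may have jumps. A process with one jump, driven by a moving front, appears in \cite[Lemma 3.3]{Low08}.

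\smallskip

It is classical that passage times of reflected diffusions are sums of independent exponential variables \cite{Ken80,Yam90}. Diffusions with a dense atomic speed measure go back to Feller and McKean \cite{FM56}. The refinement procedure of Subsection \ref{sub_ladder} is modeled on knot insertion for splines \cite{dBD85}. We reach the Laguerre--P\'olya class through Jensen polynomials, as in \cite{PS14}. Martingales of real-rooted polynomials are also central to the interlacing families of \cite{MSS15}.

\section{Monotone interpolations}\label{sec_int}

\subsection{Total positivity}

A Markov kernel $P(x,dy)$ from a subset of $\R$ to $\R$ is \textit{totally positive} if, for all $k$ and $x_1<\dots<x_k$, the signed measure $\det[P(x_i,dy_j)]$ is non-negative on $\{y_1<\dots<y_k\}$. Equivalently, $\det[\int g_j\,dP(x_i,\cdot)]\ge0$ for all continuous $g_j\ge0$ with disjoint compact supports in increasing order. The property is preserved by weak limits and, by the Cauchy--Binet formula, by composition. We use two classical facts.
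\begin{enumerate}[label=(TP\arabic*),leftmargin=*]
\item\label{tp1} If $P$ is totally positive and $g$ is continuous, then $x\mapsto\int g\,dP(x,\cdot)$ has, on the set where it is defined, at most as many sign changes as $g$ \cite[Chapter 5]{Kar68}.
\item\label{tp2} If the translates $\eta(\,\cdot-x)$, $x\in\R$, of a probability measure form a totally positive kernel, then $\eta$ is a law of the form \eqref{eq_pf}, possibly a Dirac measure.
\end{enumerate}
Schoenberg \cite{Sch51} proves \ref{tp2} for densities. In general, apply his theorem to the convolution of $\eta$ with a Gaussian of variance $\varepsilon$. The resulting parameters $m,a_k,b_k$ and $\sigma_\varepsilon^2-\varepsilon$ do not depend on $\varepsilon$, so the last one is non-negative.

\begin{lemma}\label{lem_km}
Let $M$ be a square-integrable diffusion martingale, and let $\Sup_s$ be the support of $\Law(M_s)$.
\begin{enumerate}[label=(\roman*)]
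\item For $s<t$, the transition kernel has a version $P_{s,t}(x,\cdot)$, $x\in\Sup_s$, that is totally positive, stochastically increasing in $x$, and $1$-Lipschitz for the Wasserstein distance $W_1$.
\item If $g(M_1)$ is integrable, the martingale $\E[g(M_1)\mid\F_t]$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the argument of \cite{KM59}. Let $g_1,\dots,g_k\ge0$ be bounded and vanish outside intervals $I_1<\dots<I_k$. Let $u_j$ be given by the strong Markov property for $g_j(M_t)$. By the optional section theorem, $u_j(r,M_r)$ is a c\`adl\`ag martingale on $[0,t]$. For independent copies $M^1,\dots,M^k$, the determinant $D_r\coloneqq\det[u_j(r,M^i_r)]$ is therefore a martingale. It vanishes at the first time $\tau\ge s$ at which two copies meet. On $\{M^1_s<\dots<M^k_s\}$, continuity of paths gives $D_s=\E[D_t\one_{\{\tau>t\}}\mid\F_s]\ge0$.

Taking indicators of two complementary half-lines, we see that the kernel is stochastically ordered for almost all pairs $x<x'$. As the means are $x$ and $x'$, the $W_1$-distance is $x'-x$. So there is a Lipschitz version on $\Sup_s$, and all inequalities extend by continuity.

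\smallskip

(ii) By Doob's maximal inequality we may assume that $g$ is $1$-Lipschitz. By (i), the c\`adl\`ag martingale $N_t\coloneqq\E[g(M_1)\mid\F_t]$ is a $1$-Lipschitz function of $M_t$. Comparing $M_t$ with a copy that is conditionally independent given $\F_s$, and using Jensen's inequality, we get
\[
\E\big(|N_t-N_s|-\varepsilon\big)_+\le\E\big(2|M_t-M_s|-\varepsilon\big)_+.
\]
Sum over a partition of $[0,1]$ and let the mesh tend to zero. The right-hand side tends to zero, because $M$ is continuous and its sums of squared increments are uniformly integrable. Hence $N$ has no jumps.
\end{proof}

\subsection{Interpolable pairs}

The following notion removes the function $\hat v$ from the problem.

\begin{definition}
A pair $(X,Y)$ of real random variables is \textit{interpolable} if there is a real Markov process $(\Xi_t)_{0\le t\le1}$, with natural filtration $(\F_t)$, such that $(\Xi_0,\Xi_1)$ has the law of $(X,Y)$ and
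\begin{enumerate}[leftmargin=3em]
\item[(M)] for $s<t$ and bounded non-decreasing $g$, $\E[g(\Xi_t)\mid\F_s]$ is a non-decreasing function of $\Xi_s$;
\item[(C)] for bounded Borel $g$, the martingale $\E[g(\Xi_1)\mid\F_t]$ has a continuous version.
\end{enumerate}
\end{definition}

Interpolability is unaffected by strictly increasing transformations of $X$ and of $Y$, and by passing to $(-X,-Y)$. It is also preserved under a change of measure whose density is a function of $X$, since this does not change the conditional expectations.

\begin{lemma}\label{lem_equiv}
The endpoints of a square-integrable diffusion martingale are interpolable. Conversely, let $(X,Y)$ be interpolable, and let $h$ be non-decreasing with $h(Y)$ integrable. Then $(\E[h(Y)\mid X],h(Y))$ has the law of the endpoints of a diffusion martingale.
\end{lemma}

\begin{proof}
The first claim is contained in Lemma \ref{lem_km}. For the second, $M_t\coloneqq\E[h(\Xi_1)\mid\F_t]$ has a continuous version by (C) and Doob's inequality. By (M), it is a non-decreasing function of $\Xi_t$.

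Fix $t$, and let $g$ be bounded, non-decreasing and $1$-Lipschitz. Both $g(M_t)$ and $M_t-g(M_t)$ are non-decreasing functions of $\Xi_t$. Their conditional expectations given $\F_s$ are thus non-decreasing functions of $\Xi_s$ with sum $M_s$. It follows that $\E[g(M_t)\mid\F_s]=f_s(M_s)$ for a $1$-Lipschitz function $f_s$, which we may take bounded by $\sup|g|$.

Put $s^{(n)}\coloneqq t\wedge2^{-n}(\lfloor2^ns\rfloor+1)$. For a stopping time $\tau\le t$ of the augmented filtration,
\[
\big|\E[g(M_t)\mid\F_\tau]-f_{\tau^{(n)}}(M_\tau)\big|\le\E\big[|M_{\tau^{(n)}}-M_\tau|\wedge2\sup|g|\,\big|\,\F_\tau\big]\longrightarrow0
\]
almost surely. So $u(s,x)\coloneqq\limsup_nf_{s^{(n)}}(x)$ is as required in the strong Markov property. The monotone class theorem extends this to all bounded Borel $g$.
\end{proof}

Interpolations of finitely many consecutive steps of a Markov chain can be glued together, and both (M) and (C) persist. We also need infinitely many steps.

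\begin{lemma}\label{lem_glue}
Let $(X_n)_{n\in\Z}$ be a Markov chain such that all pairs $(X_n,X_{n+1})$ are interpolable and $X_n\to X_{\pm\infty}$ almost surely as $n\to\pm\infty$. Suppose that $X_{-\infty}$ has no atoms, or that $X_n=X_{-\infty}$ eventually as $n\to-\infty$. Then $(X_{-\infty},X_\infty)$ is interpolable.
\end{lemma}

\begin{proof}
Glue the interpolations on intervals $[t_n,t_{n+1}]$ that exhaust $(0,1)$, and put $\Xi_0\coloneqq X_{-\infty}$ and $\Xi_1\coloneqq X_\infty$. For $s>0$ and $t=1$, property (M) follows by passing to the limit, first for continuous $g$ and then for general $g$. Property (C) holds on $(0,1]$ by the Markov property and martingale convergence.

It remains to treat time $0$. Let $t>0$, and let $g$ be bounded and non-decreasing. For $t_n<t$ we have $\E[g(\Xi_t)\mid\F_{t_n}]=h_n(X_n)$ with non-decreasing $h_n$. By Helly's theorem, $h_n\to h$ pointwise along a subsequence $n\to-\infty$. Under either hypothesis, $h_n(X_n)\to h(X_{-\infty})$ almost surely. This gives (M) for $s=0$, and continuity at $0$ in (C) for monotone $g$. The latter extends to Borel $g$ by a monotone class argument.
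\end{proof}

Recall that $(X,Y)$ is \textit{comonotone} if its law is concentrated on a set in which any two points satisfy $(x-x')(y-y')\ge0$. This condition is symmetric in $X$ and $Y$.

\begin{lemma}\label{lem_como}
A comonotone pair $(X,Y)$ in which $X$ takes countably many values is interpolable.
\end{lemma}

\begin{proof}
Let $B$ be a Brownian motion independent of $X$. For each value $x$ choose a non-decreasing $h_x$ with $h_x(B_1)\sim\Law(Y\mid X=x)$. Then $\sup h_x\le\inf h_{x'}$ for $x<x'$. Choose disjoint open intervals $I_x$, ordered like the values $x$, and increasing bijections $\iota_x\colon\R\to I_x$. The process $\Xi_0\coloneqq X$, $\Xi_t\coloneqq\iota_X(B_t)$ for $0<t<1$, $\Xi_1\coloneqq h_X(B_1)$ satisfies (M) and (C).
\end{proof}

\section{Construction of diffusion versions}\label{sec_con}

Our goal in this section is to show that $(X,X+Z)$ is interpolable under condition \ref{main3} of Theorem \ref{thm_main}. Increments are always taken independent of $X$.

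\subsection{Infinitely many factors of one sign}

Let $\mathfrak m$ be a finite measure on $(0,1)$ that charges every open subinterval. Let $\xi$ be the diffusion on $[0,1]$ with generator $\frac{d}{d\mathfrak m}\frac{d}{dx}$, started and reflected at $0$ and absorbed at $1$. Since $\mathfrak m$ has full support, $\xi$ is a continuous time change of a reflected Brownian motion. Let $\tau_{\mathfrak m}$ be its absorption time. For $s\ge0$ we have $\E[e^{-s\tau_{\mathfrak m}}]=1/\varphi(1)$, where $\varphi(x)=1+s\int_0^x(x-y)\varphi(y)\,\mathfrak m(dy)$. Iterating this equation gives $\varphi(1)=1+\sum_{j\ge1}s^jd_j(\mathfrak m)$ with
\[
d_j(\mathfrak m)\coloneqq\int_{y_1<\dots<y_j}(y_2-y_1)\cdots(y_j-y_{j-1})(1-y_j)\,\mathfrak m(dy_1)\cdots\mathfrak m(dy_j).
\]

\begin{lemma}\label{lem_wave}
The pair $(X,X+\tau_{\mathfrak m})$ is interpolable for every $X$.
\end{lemma}

\begin{proof}
We use the time set $[-\infty,\infty]$ and let the window $[t-1,t]$ travel across the line. Put
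\[
\Xi_t\coloneqq\begin{cases}X,&t\le X,\\ t-\xi_{t-X},&X\le t\le X+\tau_{\mathfrak m},\\ X+\tau_{\mathfrak m}-1,&t\ge X+\tau_{\mathfrak m}.\end{cases}
\]
The three phases correspond to $\Xi_t\ge t$, $\Xi_t\in[t-1,t]$ and $\Xi_t\le t-1$. Hence $\Xi$ is a continuous strong Markov process, and (M) follows by letting two copies coalesce when they meet. The filtration is a continuous time change of a Brownian filtration enlarged by $X$, so (C) holds.
\end{proof}

\begin{lemma}\label{lem_string}
Given $c_1>0$ and a sequence of positive numbers tending to $0$, there are a subsequence $c_2,c_3,\dots$ and a measure $\mathfrak m$ as above such that $\tau_{\mathfrak m}$ has the law of $\sum_{k\ge1}c_kE_k$.
\end{lemma}

\begin{proof}
Fix a dense sequence of distinct points $x_i\in(0,1)$, and identify $\sum_im_i\delta_{x_i}$ with its sequence of masses. Let $e_j$ denote the elementary symmetric polynomials. We construct $m^{(n)}\in(0,\infty)^n$ such that
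\[
d_j(m^{(n)})=e_j(c_1,\dots,c_n),\qquad1\le j\le n,
\]
and such that the Jacobian of $(d_1,\dots,d_n)$ is invertible at $m^{(n)}$. Start with $m^{(1)}\coloneqq c_1/(1-x_1)$.

In $n+1$ variables, $d_{n+1}$ is a positive multiple of $m_1\cdots m_{n+1}$. So the Jacobian of $(d_1,\dots,d_{n+1})$ at $(m^{(n)},0)$ is block triangular and invertible. By the inverse function theorem, the equations at stage $n+1$ have a solution $m^{(n+1)}$ near this point whenever $c_{n+1}$ is small. Its last coordinate is positive because $e_{n+1}(c_1,\dots,c_{n+1})>0$. Choose $c_{n+1}$ so far out in the given sequence that the Jacobian remains invertible, the new mass is at most $2^{-n}$, and each old mass changes by a factor between $1-2^{-n}$ and $1+2^{-n}$.

Then $m^{(n)}$ converges in $\ell^1$ to a sequence with positive entries, which defines $\mathfrak m$. Each $d_j$ is continuous on $\ell^1$. Therefore $\sum_kc_k=d_1(\mathfrak m)<\infty$ and $\varphi(1)=\prod_k(1+c_ks)$.
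\end{proof}

\begin{proposition}\label{prop_inf}
If $(a_k)_{k\ge1}$ is a square-summable sequence of strictly positive numbers, then $(X,X+\sum_ka_k(E_k-1))$ is interpolable for every $X$.
\end{proposition}

\begin{proof}
Split the index set into infinite sets $N_1,N_2,\dots$. In step $j$, apply Lemma \ref{lem_string} to the first unused $a_k$ and the other unused terms with index in $N_j$. There are infinitely many of these, as earlier steps took at most $j-1$ indices from $N_j$. Every term is used exactly once. Thus the increment is a convergent series of independent centered passage times, and we conclude with Lemmas \ref{lem_wave} and \ref{lem_glue}.
\end{proof}

\subsection{Absorbing a factor of the opposite sign}\label{sub_ladder}

A non-summable family of exponential factors allows us to pass through a countable state space. There Lemma \ref{lem_como} is available.

\begin{proposition}\label{prop_ladder}
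Let $(a_k)_{k\in\Z}$ be strictly positive and square-summable, with $\sum_{k<0}a_k=\sum_{k>0}a_k=\infty$. Put $W\coloneqq\sum_{k\in\Z}a_k(E_k-1)$, let $E'$ be a further independent standard exponential variable, and let $b>0$. If $X$ has a density, then $(X,X+W-bE')$ is interpolable.
\end{proposition}

\begin{proof}
Let $\ex_a$ be the law of $aE'$. Comparing Laplace transforms, we have for $0<a\le a'$
\begin{equation}\label{eq_exp}
\ex_{a'}=\tfrac{a}{a'}\,\ex_a+\big(1-\tfrac{a}{a'}\big)\,\ex_a*\ex_{a'},\qquad \ex_a*\ex_{-b}=\tfrac{a}{a+b}\,\ex_a+\tfrac{b}{a+b}\,\ex_{-b}.
\end{equation}

\textit{Step 1: a countable factorization.} Define $c_0\coloneqq0$, $c_{k+1}-c_k\coloneqq a_k$, and
\[
\chi_k\coloneqq\Law\Big(-c_{k+1}-\sum_{j\le k}a_j(E_j-1)\Big),\qquad \eta_k\coloneqq\Law\Big(-c_k+\sum_{j\ge k}a_j(E_j-1)\Big).
\]
The sequence $R_k\coloneqq x+c_k+\sum_{j<k}a_j(E_j-1)$ increases from $-\infty$ to $\infty$ with increments $a_kE_k$. So exactly one $k$ satisfies $R_k\le0<R_{k+1}$. Let $x$ be distributed according to Lebesgue measure. On this event, $(-R_k,R_{k+1})$ then has distribution $a_k\,\ex_{a_k}\otimes\ex_{a_k}$, independently of $(E_j)_{j\ne k}$. Hence $(x,x+W)$ has distribution $\sum_ka_k\,\chi_k\otimes\eta_k$. With $f$ the density of $X$ and $\hat\eta_k\coloneqq\eta_k*\ex_{-b}$, the pair to be interpolated has the law
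\begin{equation}\label{eq_fact}
f(x)\sum_{k\in\Z}a_k\,\chi_k(dx)\,\hat\eta_k(dy).
\end{equation}

Next we use Markov chains whose states are probability measures. In a \textit{splitting step}, one state $\eta=p\eta'+(1-p)\eta''$ moves to $\eta'$ or $\eta''$ with probabilities $p$ and $1-p$, and all other states stay put. At each stage the states will have distinct means. We order the states by their means and identify them with their means.

\smallskip

\textit{Step 2: removing $b$.} Since $\eta_k=\eta_{k+1}*\ex_{a_k}$, the second identity in \eqref{eq_exp} gives
\[
\hat\eta_k=p_k\eta_k+(1-p_k)\hat\eta_{k+1},\qquad p_k\coloneqq a_k/(a_k+b).
\]
Perform these splittings for $k\in\Z$ in increasing order. Around step $k$ the states are $\dots<\hat\eta_{k+1}<\hat\eta_k<\eta_k<\eta_{k-1}<\dots$, so the step is comonotone. As $\sum_{k>0}p_k=\infty$, the chain moves finitely often and ends in some state $\eta_l$.

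\smallskip

\textit{Step 3: removing the $a_k$.} Let $a_r$ be a largest term. Delete it, setting $a_k'\coloneqq a_k$ for $k>r$ and $a_k'\coloneqq a_{k-1}$ for $k\le r$. Define $\eta_k'\coloneqq\eta_k$ for $k>r$ and $\eta_k'\coloneqq\eta_{k+1}'*\ex_{a_k'}$ for $k\le r$. For $k\le r$ we have $\eta_k=\eta_{k+1}'*\ex_{a_r}$, and the first identity in \eqref{eq_exp} gives
\[
\eta_k=\tfrac{a_{k-1}}{a_r}\,\eta_k'+\big(1-\tfrac{a_{k-1}}{a_r}\big)\,\eta_{k-1}.
\]
Perform these splittings for $k=r,r-1,\dots$. The states are now $\dots<\eta'_{k+1}<\eta_k'\le\eta_k<\eta_{k-1}<\dots$, so again each step is comonotone. As $\sum_{k<0}a_k=\infty$, the chain moves finitely often and ends in some state $\eta_l'$.

The family $(\eta_k')$ has the same form as $(\eta_k)$, up to a common shift, so we can repeat this procedure indefinitely. The variances of the states are at most the sum of the squares of the remaining $a_k$, which tends to zero. The expected state is preserved throughout. Consequently, the means of the chain started at $\hat\eta_k$ form an $L^2$-bounded martingale whose limit has law $\hat\eta_k$.

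\smallskip

\textit{Step 4: gluing.} The mirror image of Step 3 gives a chain started at $\chi_k$ whose limit $X'$ has law $\chi_k$. Choose $k$ with probability $a_k\int f\,d\chi_k$. Given $k$, run the mirrored chain under the density proportional to $f(X')$, and independently run the chain of Steps 2 and 3 from $\hat\eta_k$. The two limits have the joint law \eqref{eq_fact}.

Read the mirrored chain backwards in time and follow it by the other one. The result is a Markov process, because reweighting by $f(X')$ and reversing time preserve the Markov property. All its steps are comonotone, including the step from $\chi_k$ to $\hat\eta_k$, since both means decrease in $k$. They are interpolable by Lemma \ref{lem_como}. Apply Lemma \ref{lem_glue} to each round of splittings, in which the chain moves only finitely often. Then apply it to the sequence of all rounds, using that $X$ has no atoms.
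\end{proof}

\begin{proposition}\label{prop_suff}
Under condition \ref{main3} of Theorem \ref{thm_main}, the pair $(X,X+Z)$ is interpolable for every $X$.
\end{proposition}

\begin{proof}
The Gaussian factor is interpolated by Brownian motion. If $n_+,n_-\in\{0,\infty\}$, we use Proposition \ref{prop_inf} and its mirror image. Otherwise we may assume, by symmetry, that $0<n_-<\infty$ and $\sum_ka_k=\infty$. Split $(a_k)$ into $n_-+1$ non-summable subsequences. Treat one of them by Proposition \ref{prop_inf}; afterwards the position has a density. Pair each of the others with one $b_k$, index it suitably by $\Z$, and apply Proposition \ref{prop_ladder}.
\end{proof}

\section{The zeros of the conditional Laplace transform}\label{sec_zeros}

Throughout this section and the next, $M$ and $q$ are as in Theorem \ref{thm_zeros}. By Lemma \ref{lem_km}, the translates of $q$ form a totally positive kernel. So $q$ is a P\'olya frequency law by \ref{tp2}, and
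\[
\Psi(\kappa)\coloneqq1/\Phi(\kappa)=e^{-\sigma^2\kappa^2/2}\prod_k(1-a_k\kappa)e^{a_k\kappa}\prod_k(1+b_k\kappa)e^{-b_k\kappa}
\]
is entire. Put $\eta_{t,x}\coloneqq P_{t,1}(x,\cdot)$ for $x\in\Sup_t$, with $\eta_{1,x}\coloneqq\delta_x$. The set $\Sup_t$ is unbounded in both directions, and we extend $\eta_{t,x}$ across its gaps by linear interpolation in $x$. By multilinearity of determinants, the extended kernel is totally positive. It has mean $x$ and is $W_1$-continuous. By stochastic monotonicity, its exponential moments near $0$ are locally bounded in $x$. Define
\[
\psi_{t,x}(\kappa)\coloneqq\Psi(\kappa)\int e^{\kappa y}\,\eta_{t,x}(dy),\qquad L_{t,x}Q\coloneqq\int\Psi(\partial)Q\,d\eta_{t,x},
\]
for $\kappa$ near $0$ and polynomials $Q$. Then $\psi_{t,x}(\kappa)=\sum_kL_{t,x}(y^k)\kappa^k/k!$. In particular, $L_{t,x}1=1$ and $L_{t,x}y=x$. The function $x\mapsto L_{t,x}Q$ is continuous, and
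\begin{equation}\label{eq_harm}
\E[L_{t,M_t}Q\mid M_0]=\Phi(\partial)\Psi(\partial)Q(M_0)=Q(M_0).
\end{equation}

By Lemma \ref{lem_km}, the martingales $L_{t,M_t}(y^k)$ have continuous versions. Their joint path lies almost surely in the support of its law. Hence, almost surely and for all $t$ simultaneously, $M_t\in\Sup_t$ and these versions equal $L_{t,M_t}(y^k)$. We set $\psi_t\coloneqq\psi_{t,M_t}$.

\subsection{Real-rooted polynomials}

A polynomial with simple real roots has as many sign changes as its degree allows. By \eqref{eq_harm} and \ref{tp1}, none of them can be lost at an intermediate time. The next lemma exploits this.

\begin{lemma}\label{lem_roots}
For $N\ge2$ there are real numbers $r_1(t,x)\ge\dots\ge r_N(t,x)$, each non-decreasing in $x$ and with sum $x$, such that
\begin{equation}\label{eq_jensen}
L_{t,x}\big[(1+\kappa y/N)^N\big]=\prod_{i=1}^N\big(1+r_i(t,x)\kappa\big).
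\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and write $f_Q(x)\coloneqq L_{t,x}Q$ for real polynomials $Q$ of degree at most $N$. By \ref{tp1} for $\eta_{t,\cdot}$, the function $f_Q$ has at most $N$ sign changes. By \eqref{eq_harm} and \ref{tp1} for $P_{0,t}$, it has at least as many as $Q$.

\smallskip

\textit{Claim.} Suppose that $Q$ has at least $N-1$ sign changes and $f_Q(x_0)=0$. Then there is an open interval $U\ni x_0$ on which the functions $f_{\tilde Q}$, for all $\tilde Q$ near $Q$, are strictly monotone in one common direction.

\smallskip

To prove the claim, choose $N$ points at which $f_Q$ alternates in sign, with $|f_Q|\ge\delta>0$ there. Choose a bounded open interval $U\ni x_0$ on which $f_Q$ is non-constant and $|f_Q|<\delta/3$. For $\tilde Q$ near $Q$, we have $|f_{\tilde Q}|<\delta/2$ on $U$, and for each $|h|<\delta/2$ the function $f_{\tilde Q}-h=f_{\tilde Q-h}$ still alternates at the $N$ points. Two sign changes in $U$ would give at least $N+1$ in total. Hence $f_{\tilde Q}$ crosses every level at most once in $U$, and so it is monotone there. The direction is that of $f_Q$, because $f_Q$ is not constant on $U$. Applying this also to $f_{\tilde Q}\pm\varepsilon x=f_{\tilde Q\pm\varepsilon y}$ gives strictness.

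\smallskip

Now let $\operatorname{Im}w<0$ and $p_x(w)\coloneqq L_{t,x}[(y-w)^N]$. The argument of $(y-w)^N$ sweeps out an open interval of length $N\pi$. So each polynomial $Q_\theta\coloneqq\operatorname{Im}(e^{-\ii\theta}(y-w)^N)$ has at least $N-1$ sign changes. If $p_{x_0}(w)=0$, then all $f_{Q_\theta}$ vanish at $x_0$, and by the claim their direction at $x_0$ is locally constant in $\theta$. This contradicts $Q_\pi=-Q_0$. Thus $p_x(w)=\prod_i(w_i(x)-w)$ with real roots $w_1(x)\ge\dots\ge w_N(x)$, whose sum is $Nx$.

Let $\Theta(x,w)\coloneqq\sum_i\arg(w_i(x)-w)$, with arguments in $(0,\pi)$. The claim with $\theta=\Theta(x_0,w)$ shows that $\Theta(\cdot,w)$ has no local extremum, so it is strictly monotone. For $x<x'$, the difference $\Theta(x',w)-\Theta(x,w)$ therefore has a constant sign on the lower half-plane. When $w$ tends to a real point $s$ that is not a root, $\Theta(x,w)$ tends to $\pi\,\#\{i:w_i(x)<s\}$. So all roots move in the same direction between $x$ and $x'$. Their sum increases, and we take $r_i\coloneqq w_i/N$.
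\end{proof}

\begin{lemma}\label{lem_sub}
For every convex polynomial $f$, the process $\sum_{i}f(r_i(t,M_t))$ is a submartingale.
\end{lemma}

\begin{proof}
Let $e(r)$ be the vector of elementary symmetric polynomials of $r\in\R^N$, and write $\sum_if(r_i)=H(e(r))$ with a polynomial $H$. We have $\partial_i^2e=0$ and $\partial_ie-\partial_je=(r_j-r_i)\partial_i\partial_je$. Differentiating twice therefore gives
\begin{equation}\label{eq_hess}
H''(e)(\partial_ie,\partial_je)=\frac{f'(r_i)-f'(r_j)}{r_i-r_j}\ge0,
\end{equation}
where the quotient is read as $f''(r_i)$ if $r_i=r_j$.

By \eqref{eq_jensen}, $Y_t\coloneqq e(r(t,M_t))$ is a continuous martingale with all moments, and its first coordinate is $M_t$. Given $\F_s$, let $M_t'$ be a conditionally independent copy of $M_t$, and put $Y_t'\coloneqq e(r(t,M_t'))$. Taylor's formula gives
\[
\E[H(Y_t)-H(Y_s)\mid\F_s]=\tfrac14\E\big[H''(Y_t)(Y_t'-Y_t,Y_t'-Y_t)\,\big|\,\F_s\big]+\text{error}.
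\]
By Lemma \ref{lem_roots}, the differences $\delta_i\coloneqq r_i(t,M_t')-r_i(t,M_t)$ have a common sign, and their sum is $M_t'-M_t$. Replace $Y_t'-Y_t$ by its linearization $\sum_i\delta_i\,\partial_ie$. The main term then becomes non-negative by \eqref{eq_hess}.

The $L^1$-norm of both errors is at most $\E[K|Y_t-Y_s|^3]$, for a random variable $K$ with all moments that does not depend on $s$ and $t$. The sum of these bounds over a partition tends to zero with the mesh, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm_zeros}}

\begin{proof}[Proof of Theorem \ref{thm_zeros}]
As $N\to\infty$, the coefficients of \eqref{eq_jensen} converge to those of $\psi_{t,x}$. In particular, $\sum_ir_i^2$ stays bounded. Since $|1+u|\le e^{\operatorname{Re}u+|u|^2/2}$, the polynomials converge locally uniformly on $\mathbb C$. By the Laguerre--P\'olya theorem \cite[Chapter VIII]{Lev80}, such a limit of real-rooted polynomials has the form \eqref{eq_psi}, with $x$ in place of $M_t$ and with non-negative parameters $V(t,x)$, $\alpha_k(t,x)$, $\beta_k(t,x)$. Comparing second derivatives at $0$ gives
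\begin{equation}\label{eq_var}
V(t,x)+\sum_k\alpha_k(t,x)^2+\sum_k\beta_k(t,x)^2=\Var(q)-\Var(\eta_{t,x})\le\Var(q).
\end{equation}

By Hurwitz's theorem, $r_k\to\beta_k$ and $r_{N+1-k}\to-\alpha_k$. So $\alpha_k(t,x)$ is non-increasing and $\beta_k(t,x)$ is non-decreasing in $x$. Moreover, $V(t,x)=\lim_K\lim_N\sum_{K<i\le N-K}r_i(t,x)^2$. In this sum $r_i=O(K^{-1/2})$, while $\sum_i|r_i(t,x')-r_i(t,x)|=|x'-x|$. Hence $V(t,x)=V(t)$ does not depend on $x$.

\smallskip

\ref{z2} By monotonicity and \eqref{eq_var}, the sequences $\alpha(t,x)$ and $\beta(t,x)$ converge in $\ell^2$ as $x\to\pm\infty$. Thus
\begin{equation}\label{eq_lim}
e^{-x\kappa}\psi_{t,x}(\kappa)\longrightarrow\psi_t^\pm(\kappa)
\end{equation}
locally uniformly, where $\psi_t^\pm$ is the product formed with the limiting parameters. The centered versions of $\eta_{t,x}$ converge to a law $\eta^\pm$ with Laplace transform $\Phi\psi_t^\pm$. The translates of $\eta^\pm$ form a totally positive kernel, since the translate by $h$ is the limit of $\eta_{t,x+h}$ shifted by $-x$. By \ref{tp2}, the function $\Psi/\psi_t^\pm$ is entire. So the zeros of $\psi_t^\pm$ are among those of $\Psi$, counted with multiplicity, and
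\[
\alpha_k(t,x)\le\alpha_k(t,-\infty)\le a_k,\qquad\beta_k(t,x)\le\beta_k(t,+\infty)\le b_k.
\]

The Taylor coefficients of $\psi_t$ are continuous in $t$, and \eqref{eq_var} gives
\begin{equation}\label{eq_bound}
|\psi_t(\kappa)|\le\exp\big(|M_t\kappa|+\Var(q)|\kappa|^2/2\big).
\end{equation}
Hence $t\mapsto\psi_t$ is continuous for locally uniform convergence. By Hurwitz's theorem, $\alpha_k(t)\coloneqq\alpha_k(t,M_t)$ and $\beta_k(t)\coloneqq\beta_k(t,M_t)$ are continuous. So is $V$, by \eqref{eq_var} and dominated convergence. The boundary values follow from $\psi_0(\kappa)=e^{M_0\kappa}$ and $\psi_1(\kappa)=e^{M_1\kappa}\Psi(\kappa)$.

\smallskip

\ref{z1} and \ref{z3}. Let $f$ be a convex polynomial with $f(0)=f'(0)=0$. Each power sum of the $r_i$ is a polynomial in finitely many of the $L_{t,x}(y^k)$, with coefficients that converge as $N\to\infty$. The limit is read off from the expansion of $\log\psi_{t,x}$. So Lemma \ref{lem_sub} passes to the limit in $L^1$, and
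\[
\tfrac12f''(0)V(t)+\sum_kf(-\alpha_k(t))+\sum_kf(\beta_k(t))
\]
is a submartingale. This extends to all convex $f\in C^2$ with $f(0)=f'(0)=0$: approximate $f''$ uniformly on a compact interval by squares of polynomials, and use \eqref{eq_var}. Letting $f''$ be a shrinking bump of height $1$ at the origin shows that $V$ is non-decreasing. Finally, a function as in \ref{z3} is a pointwise limit of smaller non-negative convex $C^2$ functions that vanish near $0$. We conclude by dominated convergence.
\end{proof}

\section{Necessity of the criterion}\label{sec_nec}

We keep the setting of Section \ref{sec_zeros} and derive a contradiction from the assumption
\begin{equation}\label{eq_bad}
1\le n\coloneqq n_+<\infty,\qquad\sum_kb_k<\infty.
\end{equation}
Under \eqref{eq_bad} we can write
\begin{equation}\label{eq_level}
\psi_{t,x}(\kappa)=e^{z(t,x)\kappa-V(t)\kappa^2/2}\prod_{k\le n}\big(1-\alpha_k(t,x)\kappa\big)\prod_k\big(1+\beta_k(t,x)\kappa\big),
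\end{equation}
where $z(t,x)\coloneqq x+\sum_k\alpha_k(t,x)-\sum_k\beta_k(t,x)$. We call $z(t,x)$ the \textit{level} of $x$. It is continuous in $x$ and stays within a bounded distance of $x$. By Theorem \ref{thm_zeros}, $z_t\coloneqq z(t,M_t)$ is a continuous semimartingale. The number $J_t\le n$ of positive zeros of $\psi_t$ is lower semicontinuous in $t$, with $J_0=0$ and $J_1=n$.

Since $|1-\alpha(c+\ii)|\ge1/|c+\ii|$ for real $\alpha$, and $\sum_k\log(1+b_k|\kappa|)=o(|\kappa|)$, we have
\begin{equation}\label{eq_growth}
|\psi_{t,x}(c+\ii)|=e^{z(t,x)c-V(t)c^2/2+o(c)},\qquad|\psi_{t,x}(c)|\le e^{z(t,x)c-V(t)c^2/2+o(c)}
\end{equation}
as $c\to+\infty$, uniformly in $(t,x)$. For fixed $(t,x)$, the second relation is also an equality.

\smallskip

The plan is to define a deterministic front $\ell(t)$ above which $J_t$ cannot change, and then to show that this front never leaves $-\infty$ in time to create a zero.

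\subsection{The front}

Let $T(t,x)\in\R^n$ list the derivatives $\psi_{t,x}^{(p)}(\lambda)$, where $\lambda$ runs through the positive poles of $\Phi$ and $p\ge0$ is smaller than the order of the pole. This vector encodes the exponential right tail of $\eta_{t,x}$. By \eqref{eq_level}, it is bounded on every set on which the level is bounded above. Note that $T(1,x)=0$. Put
\begin{align*}
\Delta_t(x_1,\dots,x_n)&\coloneqq\det[T(t,x_1),\dots,T(t,x_n)],\\
\ell(t)&\coloneqq\inf\Big\{\max_iz(t,x_i):\ x_1,\dots,x_n\in\Sup_t,\ \Delta_t(x_1,\dots,x_n)\ne0\Big\}\in[-\infty,\infty].
\end{align*}
By \eqref{eq_lim},
\begin{equation}\label{eq_scale}
\psi_{t,x}^{(p)}(\lambda)=x^pe^{\lambda x}\big(\psi_t^\pm(\lambda)+o(1)\big)\qquad\text{as }x\to\pm\infty,
\end{equation}
and all the constants $\psi_t^\pm(\lambda)$ are non-zero if $\alpha_1(t,\pm\infty)<a_n$.

\begin{lemma}\label{lem_tail}\
\begin{enumerate}[label=(\roman*)]
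\item For $x_0<\dots<x_n$ let $D(\kappa)\coloneqq\sum_i(-1)^i\Delta_t((x_j)_{j\ne i})\,\psi_{t,x_i}(\kappa)$. Then $|D(c+\ii)|\le K|D(c)|$ for $c\ge2/a_n$, with a constant $K$ depending only on $q$.
\item For $s<t$ and $x_1<\dots<x_n$ in $\Sup_s$,
\[
|\Delta_s(x_1,\dots,x_n)|\ge\int_{y_1<\dots<y_n}|\Delta_t(y_1,\dots,y_n)|\,\det[P_{s,t}(x_i,dy_j)].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_{t,x}$ be the density of $\eta_{t,x}*\gamma$. These densities form a totally positive kernel. The Laplace transform of $f_{t,x}$ is $\Omega\psi_{t,x}$, where $\Omega(\kappa)\coloneqq e^{\kappa^2/2}\Phi(\kappa)$. By the bounds in Theorem \ref{thm_zeros}, it has Gaussian decay in vertical strips of the right half-plane. Shifting the contour in the inversion formula gives
\begin{equation}\label{eq_tail}
f_{t,x}(y)=\langle T(t,x),u(y)\rangle+O(e^{-cy})\qquad\text{as }y\to\infty,\text{ for every }c.
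\end{equation}
Here $u_1,\dots,u_n$ is a fixed basis of the span of the functions $y^pe^{-\lambda y}$. This span is a translation-invariant Chebyshev space, so $U(y)\coloneqq\det[u_k(y+j)]_{j,k\le n}$ equals $U(0)\exp(-y\sum_{k\le n}1/a_k)$ with $U(0)\ne0$. Consequently,
\begin{equation}\label{eq_detlim}
\det[f_{t,x_i}(y+j)]_{i,j\le n}\big/U(y)\longrightarrow\Delta_t(x_1,\dots,x_n)\qquad\text{as }y\to\infty.
\end{equation}
Part (ii) follows from \eqref{eq_detlim}, the Cauchy--Binet formula and Fatou's lemma.

For (i), take the non-negative determinant of $f$ with rows $x_0,\dots,x_n$ and columns $y_0,y+1,\dots,y+n$. Divide by $U(y)$ and let $y\to\infty$. This shows that $\sum_i(-1)^i\Delta_t((x_j)_{j\ne i})f_{t,x_i}(y_0)$ has the same sign for all $y_0$. The main terms of \eqref{eq_tail} cancel in this sum, so its Laplace transform $\Omega D$ converges on the whole right half-plane. Hence $|\Omega D(c+\ii)|\le|\Omega D(c)|$. It remains to note that $|\Omega(c)/\Omega(c+\ii)|$ is bounded for $c\ge2/a_n$.
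\end{proof}

\begin{lemma}\label{lem_front}
Almost surely, $J$ is constant in a neighborhood of every time $t$ with $z_t>\ell(t)$.
\end{lemma}

\begin{proof}
Choose $L$ and $\varepsilon>0$ with $\ell(t)<L<z_t-\varepsilon$. Consider $n$ independent copies of $M$. With positive probability, they have levels below $L$ and $\Delta_t\ne0$ at time $t$, and by continuity this persists for a while. So there is $\delta>0$ such that, for all $s$ near $t$, there are $x_1,\dots,x_n\in\Sup_s$ with levels below $L$ and $|\Delta_s(x_1,\dots,x_n)|>\delta$.

Apply Lemma \ref{lem_tail}(i) to these points together with $M_s$, whose level exceeds $L+\varepsilon$. All coefficients in $D$ are bounded uniformly in $s$, and the coefficient of $\psi_s$ exceeds $\delta$ in modulus. If $\psi_s(c)=0$ for a large $c$, then \eqref{eq_growth} gives $\delta e^{(L+\varepsilon)c}\le e^{Lc+o(c)}$. So the positive zeros of $\psi_s$ stay bounded for $s$ near $t$. The continuous functions $\alpha_k(s)$ thus avoid an interval $(0,\delta')$, and $J_s$ is constant.
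\end{proof}

The next lemma explains why the Gaussian factor of $q$ does not help.

\begin{lemma}\label{lem_gauss}
If $V(s)<V(t)$ and $\alpha_1(t,+\infty)<a_n$, then $\ell(s)=-\infty$.
\end{lemma}

\begin{proof}
As $\Sup_s$ is unbounded below, it suffices to show that $\Delta_s(x_1,\dots,x_n)\ne0$ for all $x_1<\dots<x_n$ in $\Sup_s$ with distinct levels.

For every $L$, the restrictions of the measures $P_{s,t}(x_i,\cdot)$ to $(L,\infty)$ are linearly independent. Otherwise a non-trivial combination $\nu=\sum_i\theta_iP_{s,t}(x_i,\cdot)$ is carried by $(-\infty,L]$. The identity $\sum_i\theta_i\psi_{s,x_i}(c)=\int\psi_{t,y}(c)\,\nu(dy)$ then extends analytically from small $c>0$ to all $c>0$. By \eqref{eq_growth}, the left-hand side has modulus $e^{-V(s)c^2/2+O(c)}$, since the term of highest level dominates. The right-hand side is at most $e^{-V(t)c^2/2+O(c)}$ in modulus, a contradiction.

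By \eqref{eq_scale}, we can order the coordinates of $T(t,y)$ so that each is eventually non-zero and is negligible against the next one as $y\to+\infty$. Now choose compact intervals $I_1<\dots<I_n$ successively, such that for each $k$
\begin{itemize}
\item $\det[T_l(t,y_j)]_{j,l\le k}$ has no zero on $I_1\times\dots\times I_k$, and
\item the vectors $(P_{s,t}(x_i,I_j))_{i\le n}$, $j\le k$, are linearly independent.
\end{itemize}
The first condition holds once $I_k$ lies far enough to the right. The second can then be met by the previous paragraph. The integral in Lemma \ref{lem_tail}(ii) is strictly positive on $I_1\times\dots\times I_n$.
\end{proof}

\subsection{Levels cannot rise on a deterministic schedule}

We recall a property of a deterministic compact set $C\subseteq[0,1]$. If two continuous semimartingales $Y$ and $Y'$ agree on $C$ on some event, then on that event
\begin{equation}\label{eq_local}
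\int_0^\cdot\one_C\,dY=\int_0^\cdot\one_C\,dY'.
\end{equation}
Indeed, for $t\in C$ the left-hand side at time $t$ is $Y_t-Y_{\min C}$ minus the increments of $Y$ over the gaps of $C$ before $t$. This series converges in probability by dominated convergence for stochastic integrals.

\begin{lemma}\label{lem_core}
Let $C$ be a deterministic compact set on which $V$ is constant. Then $\int\one_C\,dz\le0$ almost surely on the event that $J$ is constant on $C$.
\end{lemma}

\begin{proof}
It suffices to fix $j\le n$ and $\delta>0$ and to work on the event $\mathcal E$ that, at all times in $C$, exactly $j$ of the $\alpha_k$ are non-zero and these are at least $\delta$. Let $\chi$ be smooth, equal to $0$ below $\delta/2$ and to $1$ above $\delta$. For $c>4/\delta$ put
\[
H^c\coloneqq\sum_{k\le n}\chi(\alpha_k)\log(\alpha_k-1/c),\qquad Y^c\coloneqq\frac1c\sum_k\log(1+c\beta_k),\qquad\Lambda\coloneqq cz+H^c+cY^c.
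\]
We estimate the integrals of $\one_C$ against these three processes as $c\to\infty$.

\smallskip

The summands of $H^c$ are bounded in $C^2$ uniformly in $c$. Adding and subtracting a multiple of $\sum_k\alpha_k^2$, we see from Theorem \ref{thm_zeros}\ref{z3} that $H^c$ is a difference of uniformly bounded submartingales. Hence $\int\one_C\,dH^c$ is bounded in $L^1$.

\smallskip

By the same theorem, $S\coloneqq\sum_k\beta_k$ and $S-Y^c$ are uniformly bounded continuous submartingales. Let $A$ and $A^c$ be their increasing parts. We have $0\le Y^c\le\varepsilon_c\coloneqq c^{-1}\sum_k\log(1+cb_k)$, and $\varepsilon_c\to0$ by \eqref{eq_bad}. It\^o's formula for $(Y^c)^2$ gives
\[
\E\langle Y^c\rangle_1\le\varepsilon_c^2+2\varepsilon_c\,\E[A_1+A_1^c]\longrightarrow0.
\]
So the martingale part of $Y^c$ and its integral against $\one_C$ tend to zero, and $A^c\to A$ uniformly, all in probability. Along a subsequence the convergence is almost sure. As $C$ is closed, the portmanteau theorem gives $\limsup\int\one_C\,dA^c\le\int\one_C\,dA$. Hence $\liminf\int\one_C\,dY^c\ge0$.

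\smallskip

By \eqref{eq_bound}, $\psi_t(c)$ is a continuous local martingale. On $\mathcal E$, it equals $k_ce^{\Lambda_t}$ for $t\in C$, where $k_c\coloneqq(-c)^je^{-Vc^2/2}$ is a constant. Let $N\coloneqq k_c^{-1}\int_0^\cdot\one_Ce^{-\Lambda}\,d\psi(c)$. By \eqref{eq_local} and It\^o's formula,
\[
\int\one_C\,d\Lambda=N_1-\tfrac12\langle N\rangle_1\qquad\text{on }\mathcal E.
\]
Since $e^{N-\langle N\rangle/2}$ is a supermartingale, the right-hand side exceeds $\sqrt c$ with probability at most $e^{-\sqrt c}$.

\smallskip

Finally, write $z=\Lambda/c-H^c/c-Y^c$, integrate $\one_C$, and let $c\to\infty$ along a suitable subsequence.
\end{proof}

\begin{lemma}\label{lem_stuck}
If $V$ is constant on $[t_0,t_1]$ and $\ell(t_0)=-\infty$, then $\ell(t_1)=-\infty$.
\end{lemma}

\begin{proof}
Take independent copies $M^1,\dots,M^n$ with levels $z^1,\dots,z^n$. The process $\phi_t\coloneqq\Delta_t(M_t^1,\dots,M_t^n)$ is a continuous local martingale. Let $\rho\coloneqq\inf\{t\ge t_0:\phi_t=0\}$. Fix $L\in\R$. The event $\mathcal G\coloneqq\{\phi_{t_0}\ne0,\ \max_iz^i_{t_0}\le L\}$ has positive probability. For $t\in[t_0,t_1]$ put
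\[
\bar\ell(t)\coloneqq L\vee\sup_{t_0\le s\le t}\ell(s),\qquad\bar z_t\coloneqq L\vee\max_{t_0\le s\le t}\max_iz_s^i.
\]

By the definition of $\ell$, we have $\bar z_t\ge\bar\ell(t)$ for $t<\rho$. By Lemma \ref{lem_front}, and Lemma \ref{lem_core} applied to intervals with rational endpoints, each $z^i$ is non-increasing near every time at which $z^i>\ell$. So on $\mathcal G$ it cannot rise above $\bar\ell(t)$ by time $t$. Hence
\begin{equation}\label{eq_sched}
\bar z_t=\bar\ell(t)\qquad\text{on }\mathcal G\cap\{t<\rho\}.
\end{equation}

Suppose that $\Prob(\mathcal G,\ \rho>t)>0$ and $\bar\ell(t)>L$ for some $t\le t_1$. By \eqref{eq_sched}, $\bar\ell$ is then continuous and non-constant on $[t_0,t]$. Let $C$ be the support of $d\bar\ell$ in this interval. On $\mathcal G\cap\{\rho>t\}$, the $n$ closed sets $\{z^i=\bar\ell\}$ cover $C$. One of them contains a non-empty relatively open subset of $C$. The corresponding zero count $J^i$ is bounded and lower semicontinuous, so it is constant on a smaller such subset.

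Thus there are an index $i$ and rational numbers $s<s'$ with $\bar\ell(s)<\bar\ell(s')$ such that, with positive probability, $z^i=\bar\ell$ and $J^i$ is constant on the deterministic set $C'\coloneqq C\cap[s,s']$. On this event, \eqref{eq_local} gives
\[
\int\one_{C'}\,dz^i=\bar\ell(s')-\bar\ell(s)>0,
\]
which contradicts Lemma \ref{lem_core}.

Therefore, on $\mathcal G$, all levels remain at most $L$ up to time $\rho\wedge t_1$. The process $\phi$ stopped at this time is then a bounded martingale on $\mathcal G$ with non-zero initial value. So $\Prob(\mathcal G,\ \rho>t_1)>0$, which gives $\ell(t_1)\le L$. As $L$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

\begin{proposition}\label{prop_nec}
In the setting of Theorem \ref{thm_zeros}, condition \eqref{eq_bad} cannot hold.
\end{proposition}

\begin{proof}
Assume \eqref{eq_bad}. The set of times at which $\alpha_1(t)\ge a_n$ almost surely is closed and contains $1$ but not $0$. Let $t^*>0$ be its minimum. For $t<t^*$, monotonicity in $x$ gives $\alpha_1(t,+\infty)<a_n$. Let $t_0$ be the first time at which $V$ equals $V(t^*)$.

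For each $s<t_0$ there is $t<t_0$ with $V(s)<V(t)$, so $\ell(s)=-\infty$ by Lemma \ref{lem_gauss}. By Lemma \ref{lem_front}, $J=0$ on $[0,t_0)$. Hence $\alpha_1(t_0)=0$ almost surely, which also holds if $t_0=0$. It follows that $\alpha_1(t_0,-\infty)=0$. By \eqref{eq_scale}, the coordinates of $T(t_0,\cdot)$ are then linearly independent on $\Sup_{t_0}\cap(-\infty,L)$ for every $L$. This means that $\ell(t_0)=-\infty$.

Now Lemma \ref{lem_stuck} gives $\ell=-\infty$ on $[t_0,t^*]$. By Lemma \ref{lem_front} again, $J=0$ on all of $[0,t^*]$. This contradicts $\alpha_1(t^*)\ge a_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Condition \ref{main3} implies \ref{main1} by Proposition \ref{prop_suff} and Lemma \ref{lem_equiv} with $h=\hat v'$. Condition \ref{main1} implies \ref{main2}, with $\hat v(y)=y^2/2$ and $\hat\alpha=\gamma$.

Assume \ref{main2}. The two coordinates of \eqref{eq_qbass} are strictly increasing functions of $X$ and $X+Z$, respectively. So $(X,X+Z)$ is interpolable by Lemma \ref{lem_equiv}. After a change of measure and a shift, we may assume that $X\sim\gamma$ and that $q$ is centered. Lemma \ref{lem_equiv} with $h(y)=y$ then provides a martingale as in Theorem \ref{thm_zeros}, so $q$ is a P\'olya frequency law. If \eqref{eq_crit} failed, then \eqref{eq_bad} would hold for $M$ or for $-M$. This is excluded by Proposition \ref{prop_nec}.
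\end{proof}

{\footnotesize
\begin{thebibliography}{BVBHK20}

\bibitem[AM26a]{AM26a} B.~Acciaio and A.~Marini. Existence of $q$-Bass martingales in the semidiscrete setting. arXiv:2607.15872, 2026.

\bibitem[AM26b]{AM26b} B.~Acciaio and A.~Marini. Fixed points for the $q$-Bass martingale: existence, stability, and convergence. arXiv:2609.07351, 2026.

\bibitem[Bas83]{Bas83} R.~F. Bass. Skorokhod imbedding via stochastic integrals. In \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math.\ 986, 221--224. Springer, 1983.

\bibitem[BVBHK20]{BVBHK20} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann, and S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann.\ Probab.} 48:2258--2289, 2020.

\bibitem[BVBST23]{BVBST23} J.~Backhoff-Veraguas, M.~Beiglb\"ock, W.~Schachermayer, and B.~Tschiderer. Existence of Bass martingales and the martingale Benamou--Brenier problem in $\R^d$. arXiv:2306.11019, 2023.

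\bibitem[CHL21]{CHL21} A.~Conze and P.~Henry-Labord\`ere. Bass construction with multi-marginals: lightspeed computation in a new local volatility model. Preprint, 2021.

\bibitem[dBD85]{dBD85} C.~de Boor and R.~DeVore. A geometric proof of total positivity for spline interpolation. \emph{Math.\ Comp.} 45, 1985.

\bibitem[Erc26]{Erc26} E.~Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.

\bibitem[FM56]{FM56} W.~Feller and H.~P. McKean. A diffusion equivalent to a countable Markov chain. \emph{Proc.\ Nat.\ Acad.\ Sci.\ USA} 42, 1956.

\bibitem[FS79]{FS79} H.~Frydman and B.~Singer. Total positivity and the embedding problem for Markov chains. \emph{Math.\ Proc.\ Cambridge Philos.\ Soc.} 86, 1979.

\bibitem[Kar68]{Kar68} S.~Karlin. \emph{Total Positivity, Vol.~I}. Stanford University Press, 1968.

\bibitem[Kel72]{Kel72} H.~G. Kellerer. Markov-Komposition und eine Anwendung auf Martingale. \emph{Math.\ Ann.} 198, 1972.

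\bibitem[Ken80]{Ken80} J.~T. Kent. Eigenvalue expansions for diffusion hitting times. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 52, 1980.

\bibitem[KM59]{KM59} S.~Karlin and J.~McGregor. Coincidence probabilities. \emph{Pacific J.\ Math.} 9, 1959.

\bibitem[Lev80]{Lev80} B.~Ja. Levin. \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society, revised edition, 1980.

\bibitem[Low08]{Low08} G.~Lowther. Fitting martingales to given marginals. arXiv:0808.2319, 2008.

\bibitem[Low09]{Low09} G.~Lowther. Limits of one-dimensional diffusions. \emph{Ann.\ Probab.} 37, 2009.

\bibitem[Mar26]{Mar26} A.~Marini. Mimicking volatilities under marginal constraints via $q_x$-Bass martingales: a parallel computing approach. arXiv:2610.31825, 2026.

\bibitem[MSS15]{MSS15} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann.\ of Math.} 182, 2015.

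\bibitem[PS14]{PS14} G.~P\'olya and I.~Schur. \"Uber zwei Arten von Faktorenfolgen in der Theorie der algebraischen Gleichungen. \emph{J.\ Reine Angew.\ Math.} 144, 1914.

\bibitem[Sch51]{Sch51} I.~J. Schoenberg. On P\'olya frequency functions. I. The totally positive functions and their Laplace transforms. \emph{J.\ Analyse Math.} 1, 1951.

\bibitem[Tsc24]{Tsc24} B.~Tschiderer. $q$-Bass martingales. arXiv:2402.05669, 2024.

\bibitem[Yam90]{Yam90} M.~Yamazato. Hitting time distributions of single points for $1$-dimensional generalized diffusion processes. \emph{Nagoya Math.\ J.} 119, 1990.

\end{thebibliography}}

\end{document}
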